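# A Pathwise Convergence Proof for the Stochastic Dual Algorithm for Voltage Regulation with Discrete Loads

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper revisits the two-timescale stochastic dual algorithm of Zhou, Liu, Dall'Anese, and Chen, and gives an elementary proof of its convergence and optimality. The proof rests on one deterministic inequality whose noise term is affine in the optimal multiplier used for comparison. Two convergent series therefore control the noise for all optimal multipliers at once, and no supermartingale convergence theorem or separability argument is needed. The multipliers converge almost surely to a dual optimum, for any ratio of the timescales and any square-summable, non-summable stepsizes. The original fast update admits a second reading, which coincides with the first for separable costs. For coupled costs, we show by example that the original theorems are false under that reading.

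## I. Introduction

Dual methods allow the operator of a distribution network to regulate voltages through prices while customers keep their costs private. Zhou, Liu, Dall'Anese, and Chen [1] proposed such a method for networks that contain both fast continuous devices and slow discrete ones. Every $M$ iterations, the slow devices solve a relaxed problem, round the solution at random, and hold the result. The main result of [1], stated there as Theorems 3 and 4, makes three claims:

1. The multipliers converge almost surely.
2. Their means converge to an optimal multiplier.
3. The running average of the dual values converges to the optimal value.

The argument in [1] uses an almost-supermartingale lemma, a second dual function for the fast devices, and an appeal to stationarity. It also has gaps, which are listed in Remark 3. The follow-up work [2] studies a regularized problem with constant stepsizes, and we are not aware of another proof of the three claims.

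The shortest complete route to such results that we know has three stages. One first estimates the progress over a cycle of updates; see, e.g., [3] and [4, Lemma 3.1]. One then applies the Robbins–Siegmund theorem [5] to the distance from each optimal point. Since the exceptional null set depends on that point, one finally passes through a countable dense set of optimal points; see [6, Proposition 2.3]. A recent alternative [7], which also gives rates, combines a martingale argument with measurable selection and a modulus of regularity.

In this paper we keep the first stage and avoid the other two. Specifically, we prove the cycle estimate before taking any expectation, by comparing values of a single Lagrangian. Its noise term is affine in the optimal point, so one null set serves all optimal points. The only martingale fact needed is Kolmogorov's criterion for series, whose short proof we include.

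Several ingredients are borrowed. Summing over a cycle follows Nedić and Bertsekas [3]. Arguing pathwise once a noise series converges is classical in stochastic approximation; see, e.g., [8], [9]. The closing cluster-point step is the usual Fejér argument. Our contribution is the estimate for a held rounding error (Lemma 1), the short proof that its affine form permits, and a counterexample that fixes the scope of the result.

Section II recalls the model, and Section III states the algorithm and the results. Section IV presents the counterexample, and Section V concludes. All proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. Network and Device Model

We use the model of [1] with shorter notation. Let $x\in\mathcal Z_F$ collect the injections of the fast devices, and let $y\in\mathcal Z_S$ collect the relaxed injections of the slow devices. Both sets are convex and compact. Write $z=(x,y)$ and $\mathcal Z=\mathcal Z_F\times\mathcal Z_S$. The settings that the slow devices can implement form a finite set $\mathcal S$.

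The linearized voltages at the $N$ nodes are $\hat v(z)=Rp+Xq+a$, where the nodal injections $p,q$ are affine in $z$. The voltage limits read $g(z)\le0$, with the affine map

$$g(z)=\begin{bmatrix}\underline v-\hat v(z)\\ \hat v(z)-\overline v\end{bmatrix}.$$

Let $G$ bound the Euclidean norm $\|g\|$ on the compact set $\mathcal Z_F\times(\mathcal Z_S\cup\mathcal S)$.

### B. Problem Formulation

With $C$ the sum of the customers' costs, the relaxed social-welfare problem is

$$\min_{z\in\mathcal Z}\ C(z)\quad\text{s.t.}\quad g(z)\le0.\tag{1}$$

We use only assumptions made in [1].

**Assumption 1.** $C$ is continuously differentiable and strongly convex.

**Assumption 2.** Problem (1) satisfies Slater's condition.

For $\mu\in\mathbb R_+^{2N}$, define

$$\mathcal L(z,\mu)=C(z)+\mu^\top g(z),\qquad h(\mu)=\min_{z\in\mathcal Z}\mathcal L(z,\mu).$$

The function $h$ is concave and $G$-Lipschitz, being a minimum of $G$-Lipschitz affine functions. Let $z^*$ be the unique solution of (1). By strong duality under Slater's condition [10, Theorem 28.2], $h$ attains its maximum $h^*$, and $h^*=C(z^*)$. Denote the set of maximizers by $\Lambda$. It need not be a singleton.

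## III. Distributed Algorithm and Its Analysis

### A. Iteration on Two Timescales

Fix an integer $M\ge1$. We count iterations from the first slow update and call $\{tM,\dots,tM+M-1\}$ *block* $t$, for $t\ge0$. The initial multiplier $\mu(0)\ge0$ may be random, with $E\|\mu(0)\|^2<\infty$. Let $\mathcal F_t$ be the $\sigma$-field of the history just before the rounding in block $t$.

At the first iteration of block $t$, the customers compute

$$(x(tM),y_t)=\arg\min_{z\in\mathcal Z}\mathcal L(z,\mu(tM))\tag{2a}$$

and draw $s_t\in\mathcal S$ by any rule with $E[s_t\mid\mathcal F_t]=y_t$. At the other iterations $k$ of the block, only the fast devices respond:

$$x(k)=\arg\min_{x\in\mathcal Z_F}\mathcal L\big((x,y_t),\mu(k)\big).\tag{2b}$$

At every iteration $k$ of the block, the implemented point and the next multiplier are

$$z(k+1)=(x(k),s_t),\qquad \mu(k+1)=\big[\mu(k)+\varepsilon_k\,g(z(k+1))\big]_+.\tag{2c}$$

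Here $[\cdot]_+$ is the projection onto $\mathbb R_+^{2N}$. The minimizations split over customers, which gives the price-based implementation in [1].

**Remark 1 (two readings).** Algorithm 1 of [1] writes the cost in the fast update as $C_i(z_{F_i}\mid z_{S_i})$, with no index on $z_{S_i}$. In (2b) we take this argument to be the relaxed value $y_t$. One can also take it to be the implemented value, which gives

$$x(k)=\arg\min_{x\in\mathcal Z_F}\mathcal L\big((x,s_t),\mu(k)\big).\tag{2b$'$}$$

The two algorithms are identical if $M=1$. They are also identical if $C(x,y)=C_F(x)+C_S(y)$, as in the experiments of [1]. The theorems below thus hold for every cost under (2b), and in these two cases under (2b′). Section IV shows that they are false for general costs under (2b′).

### B. Convergence with Diminishing Stepsize

As in [1], the stepsizes $\varepsilon_k\ge0$ are deterministic and satisfy

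$$\sum_k\varepsilon_k=\infty,\qquad\sum_k\varepsilon_k^2<\infty.\tag{3}$$

Define the initial multiplier, total stepsize, dual gap, and rounding error of block $t$ by

$$\nu_t=\mu(tM),\qquad \gamma_t=\sum_{k=tM}^{tM+M-1}\varepsilon_k,\qquad \Delta_t=h^*-h(\nu_t)\ge0,\qquad \xi_t=g(x,s_t)-g(x,y_t).$$

Because $g$ is affine, $\xi_t$ does not depend on $x$, and $E[\xi_t\mid\mathcal F_t]=0$. Also $\|\xi_t\|\le2G$. By (3), $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2\le M\sum_k\varepsilon_k^2<\infty$. Since the projection is nonexpansive,

$$\|\mu(k)-\nu_t\|\le G\sum_{j=tM}^{k-1}\varepsilon_j\le G\gamma_t\qquad\text{for } tM\le k\le (t+1)M.\tag{4}$$

The first lemma says that a whole block obeys the inequality of a single noisy subgradient step. It involves no probability.

**Lemma 1.** *For every outcome of the rounding, every $t$, and every $\lambda\in\Lambda$,*

$$\|\nu_{t+1}-\lambda\|^2+2\gamma_t\Delta_t\le\|\nu_t-\lambda\|^2+e_t(\lambda),\tag{5}$$

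*where $e_t(\lambda)=2\gamma_t(\nu_t-\lambda)^\top\xi_t+G^2\gamma_t^2$.*

The second lemma is Kolmogorov's criterion in its martingale form; see, e.g., [11, Ch. 12].

**Lemma 2.** *Let $U_t$ be real and $\mathcal F_{t+1}$-measurable, with $E[U_t\mid\mathcal F_t]=0$ and $\sum_tE[U_t^2]<\infty$. Then $\sum_tU_t$ converges almost surely.*

The next two theorems contain Theorems 3 and 4 of [1], respectively.

**Theorem 1.** *Under Assumptions 1–2 and (3), the sequence $\mu(k)$ generated by (2a)–(2c) converges almost surely to a random vector $\mu(\infty)$ with values in $\Lambda$.*

**Theorem 2.** *Under the same hypotheses, $E\|\mu(k)-\mu(\infty)\|\to0$, and $E[\mu(k)]$ converges to the optimal multiplier $\mu^*:=E[\mu(\infty)]\in\Lambda$. Moreover,*

$$\frac1k\sum_{\kappa=1}^{k}h(\mu(\kappa))\longrightarrow h(\mu^*)\qquad\text{almost surely and in }L^1.$$

Optimality of the injections on average follows as well.

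**Corollary 1.** *Under the same hypotheses, $E[z(k)]\to z^*$.*

**Remark 2.** Theorem 1 says more than [1], because the limit itself is optimal and not only its mean. If the optimal multiplier is unique, then $\mu(k)\to\mu^*$ almost surely. Otherwise $\mu^*$ can depend on the starting point: without slow devices, every point of $\Lambda$ is a fixed point of the iteration.

**Remark 3.** Our proof avoids four unsupported steps in [1].

- The proof of Theorem 3 there treats $\mu^*$ as a maximizer of the reduced dual function $h_F(\mu\mid s)=\min_{x\in\mathcal Z_F}\mathcal L((x,s),\mu)$, which it need not be.
- It infers convergence of $\mu(k)$ from convergence of the single distance $\|\mu(k)-\mu^*\|$.
- The proof of Theorem 4 there uses $\sum_t\varepsilon_{tM}=\infty$, which (3) does not imply.
- It assumes stationarity in order to pass to time averages.

## IV. A Scenario with Coupled Costs

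Consider one node with $R=0$, $X=1$, $a=2$, and voltage limits $1$ and $3$, in arbitrary units. A fast device injects reactive power $x\in[0,3]$. A slow device has real-power settings $\mathcal S=\{0,2\}$, relaxed to $y\in[0,2]$. Then $g(z)=(-1-x,\ x-1)^\top$, and Assumption 2 holds. With $u=y-1$, let

$$C(x,y)=\tfrac14x^2+u^2+\tfrac14\big(\max\{4+2u^2-x,\,0\}\big)^2.$$

The last term is continuously differentiable, and it is convex as the square of a nonnegative convex function. Hence Assumption 1 holds. The gradient of $C$ is bounded on $\mathcal Z$, as [1] also requires. Take $M=2$ and $\mu(0)=0$.

**Proposition 1.** *In this scenario $\Lambda=\{(0,1)\}$. If (2b) is replaced by (2b′), then:*

1. *For $\varepsilon_k=1/(k+1)$, $\mu(k)\to(0,3/2)$, and the running average of $h(\mu(k))$ tends to $h^*-1/8$.*
2. *For some positive stepsizes satisfying (3), $\mu(k)$ does not converge.*

*In both cases the sequence $\mu(k)$ is the same for every outcome of the rounding.*

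Under (2b′), therefore, neither Theorem 3 nor Theorem 4 of [1] holds without a further hypothesis. A customer with coupled costs should use (2b), which only requires storing the relaxed set point.

## V. Conclusion

The convergence and optimality of the stochastic dual algorithm of [1] follow from one pathwise inequality and the convergence of two noise series. The argument covers every timescale ratio, every unbiased rounding rule, and non-unique optimal multipliers. When costs couple fast and slow devices, the guarantees hold if the fast devices respond to the relaxed slow set point, and can fail if they respond to the rounded one.

## Appendix

### A. Proof of Lemma 1

Put $n=tM$. For $k$ in block $t$, let $w(k)=(x(k),y_t)\in\mathcal Z$ be the unrounded point, so that $g(z(k+1))=g(w(k))+\xi_t$. The fast devices could have kept $x(n)$, so

$$\mathcal L(w(k),\mu(k))\le\mathcal L(w(n),\mu(k))=h(\nu_t)+(\mu(k)-\nu_t)^\top g(w(n)).\tag{6}$$

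Subtracting $\mathcal L(w(k),\lambda)\ge h(\lambda)=h^*$ gives

$$(\mu(k)-\lambda)^\top g(w(k))\le-\Delta_t+(\mu(k)-\nu_t)^\top g(w(n)).$$

Add $(\mu(k)-\lambda)^\top\xi_t=(\nu_t-\lambda)^\top\xi_t+(\mu(k)-\nu_t)^\top\xi_t$ to obtain

$$(\mu(k)-\lambda)^\top g(z(k+1))\le-\Delta_t+(\nu_t-\lambda)^\top\xi_t+(\mu(k)-\nu_t)^\top g(z(n+1)).$$

By (4), the last term is at most $G^2\sum_{j=n}^{k-1}\varepsilon_j$. The projection in (2c) is nonexpansive and fixes $\lambda$, so expanding the square yields

$$\|\mu(k+1)-\lambda\|^2\le\|\mu(k)-\lambda\|^2+2\varepsilon_k\big[(\nu_t-\lambda)^\top\xi_t-\Delta_t\big]+G^2\Big(\varepsilon_k^2+2\varepsilon_k\sum_{j=n}^{k-1}\varepsilon_j\Big).$$

Sum over the block. The terms in the last parentheses add up to $\gamma_t^2$, which gives (5). ∎

### B. Proof of Lemma 2

This is the classical stopping argument. Fix $n$ and $\delta>0$, and let $\tau$ be the first $m\ge n$ with $|\sum_{t=n}^mU_t|>\delta$, or $\infty$ if there is none. Since $\{\tau\ge t\}\in\mathcal F_t$, the variables $\mathbf 1_{\{\tau\ge t\}}U_t$ are orthogonal. Hence, for all $m\ge n$,

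$$\delta^2\,\mathbb P(\tau\le m)\le E\Big[\Big(\sum_{t=n}^m\mathbf 1_{\{\tau\ge t\}}U_t\Big)^2\Big]\le\sum_{t\ge n}E[U_t^2].$$

Thus $\mathbb P(\tau<\infty)\to0$ as $n\to\infty$. So almost surely some $n$ satisfies $\sup_m|\sum_{t=n}^mU_t|\le\delta$. Taking $\delta=1,\frac12,\frac13,\dots$ shows that the partial sums are almost surely Cauchy. ∎

### C. Proof of Theorem 1

Fix $\lambda_0\in\Lambda$. Each $\nu_t$ is $\mathcal F_t$-measurable and, by (4), square integrable. Hence $E[e_t(\lambda_0)]=G^2\gamma_t^2$. Taking expectations in (5) and summing over $t$ gives

$$\sup_tE\|\nu_t\|^2<\infty,\qquad E\sum_t\gamma_t\Delta_t<\infty.\tag{7}$$

By the first bound and $\|\xi_t\|\le2G$, Lemma 2 applies to $\gamma_t\nu_t^\top\xi_t$ and to each coordinate of $\gamma_t\xi_t$. So the series

$$\sum_t\gamma_t\Delta_t,\qquad\sum_t\gamma_t\nu_t^\top\xi_t,\qquad\sum_t\gamma_t\xi_t$$

all converge almost surely. Fix an outcome for which they do. The rest of the proof is deterministic.

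For this outcome, $\sum_te_t(\lambda)$ converges for *every* $\lambda$, by the definition of $e_t$. Summing (5) gives

$$\|\nu_T-\lambda\|^2\le\|\nu_r-\lambda\|^2+\sum_{t=r}^{T-1}e_t(\lambda)\qquad\text{for all }T\ge r\text{ and }\lambda\in\Lambda.\tag{8}$$

With $r=0$ and $\lambda=\lambda_0$, this shows that $(\nu_t)$ is bounded. Since $\sum_t\gamma_t=\infty$, we also have $\liminf_t\Delta_t=0$. By continuity of $h$, some subsequence of $(\nu_t)$ therefore converges to a point $\lambda\in\Lambda$.

Use this $\lambda$ in (8), and let $r\to\infty$ along the subsequence. The right side tends to $0$ uniformly in $T\ge r$, so $\nu_t\to\lambda$. Finally, (4) and $\gamma_t\to0$ give $\mu(k)\to\lambda$. The limit is measurable, being an almost sure limit of random vectors. ∎

### D. Proof of Theorem 2

By (4) and (7), the sequence $\mu(k)$ is bounded in $L^2$, hence uniformly integrable. Its almost sure convergence thus implies convergence in $L^1$, and $E[\mu(k)]\to\mu^*$. Jensen's inequality gives $h(\mu^*)\ge E[h(\mu(\infty))]=h^*$, so $\mu^*\in\Lambda$.

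Moreover, $|h(\mu(k))-h^*|\le G\|\mu(k)-\mu(\infty)\|$, which tends to $0$ almost surely and in $L^1$. Running averages inherit both limits. ∎

### E. Proof of Corollary 1

Fix an outcome with $\mu(k)\to\lambda\in\Lambda$. By (4) and (6), $\mathcal L(w(k),\mu(k))\le h^*+G^2\gamma_t$ for $k$ in block $t$. So every cluster point of $w(k)$ minimizes $\mathcal L(\cdot,\lambda)$ over $\mathcal Z$. The point $z^*$ does too, because $\mathcal L(z^*,\lambda)\le C(z^*)=h^*$.

The minimizer is unique and $\mathcal Z$ is compact, so $w(k)\to z^*$. Unbiased rounding and bounded convergence give $E[z(k+1)]=E[w(k)]\to z^*$. ∎

### F. Proof of Proposition 1

The first coordinate of $g$ is at most $-1$. Hence $h$ is strictly decreasing in the first multiplier, and the iteration keeps that multiplier at $0$. Write $\mu=(0,m)$.

For each $x$, the Lagrangian is minimized at $u=0$. Thus $y_t=1$, while both rounded values have $u^2=1$. On $\mathcal Z$ we have $\partial_x\mathcal L=x-2-u^2+m$. For $m\in[0,2]$, the fast response is therefore $x=2+u^2-m\in[0,3]$.

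Setting $u=0$ gives $h(0,m)=2+m-m^2/2$ on $[0,2]$. By concavity, $\Lambda=\{(0,1)\}$.

Under (2b′), with $0<\varepsilon_k\le1$, the iterates stay in $[0,2]$ and obey the deterministic recursion

$$m(k+1)=(1-\varepsilon_k)\,m(k)+\varepsilon_kb_k,\qquad b_k=\begin{cases}1,&k\text{ even},\\2,&k\text{ odd}.\end{cases}$$

*Part 1.* For $\varepsilon_k=1/(k+1)$, $m(k)$ is the average of $b_0,\dots,b_{k-1}$. It tends to $3/2$, and $h(0,3/2)=h^*-1/8$.

*Part 2.* For $b\in\{1,2\}$, call a run of whole blocks a *$b$-phase* if it uses $\varepsilon_k=1/(k+1)$ when $b_k=b$, and $\varepsilon_k=1/(k+1)^2$ otherwise. During such a phase,

$$|m(k+1)-b|\le(1-\varepsilon_k)\,|m(k)-b|+(k+1)^{-2}.$$

If the phase starts at $n\ge4$, then $\sum_{j\ge n}(j+1)^{-2}\le1/4$, so

$$|m(k)-b|\le2\prod_{j=n}^{k-1}(1-\varepsilon_j)+\tfrac14.$$

The product tends to $0$ as the phase lengthens. We can therefore end the phase after finitely many blocks with $|m(k)-b|\le1/3$.

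Take $\varepsilon_k=1/(k+1)$ for $k<4$, and then alternate such 1-phases and 2-phases forever. These stepsizes are deterministic, and they satisfy (3) because $\varepsilon_k\le1/(k+1)$ and $\gamma_t\ge1/(2t+2)$. Yet $m(k)\le4/3$ and $m(k)\ge5/3$ each occur infinitely often. ∎
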